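\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\passk}{\text{Pass@}k}
\DeclareMathOperator{\Ent}{Ent}

\title{DICE: How Many Codes Does It Take to Test the Tests?\\
Optimal Exponents for Code Selection under Latent Bug Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generated tests can be wrong, and generated programs share their bugs.
We study what the pass matrix reveals when test outcomes are correlated and nothing is assumed about test quality.
In our model candidates are sampled independently, correct programs occur with probability at least $\pi$ and agree on every test, and incorrect programs form $r$ hidden classes with independent outcomes inside each class.
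Only $r$ and $\pi$ are known, and the classes need not be separated or identifiable.
Our procedure, \textbf{DICE} (\textbf{DI}sputed-test \textbf{C}andidate \textbf{E}limination), uses $O_r(\pi^{-2r}\log(2/\pi))$ candidates to return $2^{r+o(r)}$ pass patterns that include the correct one with probability $0.99$.
Neither bound depends on the number of tests.
Both exponents are optimal for small $\pi$: the list must have size $\Omega(2^r)$, and every fixed list size requires $\Omega(\pi^{-2r})$ candidates.
If the rate of correct programs is known and Pass@$k$ need only approach the Pass@1 of an oracle that knows the model, the optimal exponent tends to $\max(2,2r-1)$ as the constant $k$ grows.
For $r=1$ two patterns suffice, and this remains true whenever the errors of incorrect programs are pairwise nonnegatively correlated across tests.
\end{abstract}

\section{Introduction}

A common use of inference compute is to sample many programs and many tests from a language model, run each program on each test, and choose from the resulting pass matrix \citep{codet}.
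If a sample is correct with probability $\pi$, about $1/\pi$ samples put a correct program in the pool.
Recognizing that program is harder, because the tests come from the same fallible source.

\citet{aces} showed that tests can grade one another.
Their method, ACES, holds out a test and compares it with the ranking given by the rest.
Its guarantee concerns expected weights and has two hypotheses: outcomes are independent across tests given correctness, and the average test favors correct code.
A second variant is designed for tasks that violate the latter hypothesis but has no guarantee, and correlated tests are left open.
One phenomenon can break both hypotheses.
A shared misreading of the specification makes programs fail together on many tests, and it also produces wrong tests that reward those programs.

What can the pass matrix reveal without these hypotheses, and how many candidates does it take?
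We rely on a property of deterministic tests with well-specified outputs: \emph{all correct programs have the same pass pattern}.
We call this pattern the \emph{key}, since it says which tests are right.
We model correlation by letting incorrect programs fall into $r$ hidden classes, each with arbitrary pass rates.
Most tests may then be misleading, and many wrong patterns may be more frequent than the key.

Such a model cannot be identified, but only boundedly many keys can explain the same data.
Under any proposed explanation, at most $r$ held-out tests can be used to cancel the bug classes and leave a signal concentrated near the proposed key.
Too many rival keys would give $r+2$ linearly independent signals, whereas a population with $r+1$ classes supports only $r+1$.
A quantitative form of this argument gives the optimal exponents for both the list and the pool.

For independent candidates from this model, with $r$ fixed and known, we prove the following.
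\begin{itemize}
\item \textbf{Key recovery.} Given a lower bound $\pi$ on the rate of correct code, $O_r(\pi^{-2r}\log(2/\pi))$ candidates and polynomial time suffice to list $2^{r+o(r)}$ patterns that include the key with probability $0.99$ (Theorem~\ref{thm:key}). For $r=1$ the list has size two, and independence can be relaxed to nonnegative pairwise correlation of errors (Corollary~\ref{cor:two}).
\item \textbf{Selection.} When the rate equals $\pi$, we determine the pool size at which Pass@$k$ comes within $\varepsilon$ of the oracle's Pass@1. Its exponent in $1/\pi$ tends to $\max(2,2r-1)$ as the constant $k$ grows (Corollary~\ref{cor:law}).
\item \textbf{Optimality.} For small $\pi$, no method recovers the key with $o(2^r)$ patterns, or with a fixed number of patterns and $o(\pi^{-2r})$ candidates (Theorem~\ref{thm:lower}). The lower bounds on the pool hold even when just one test is wrong.
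\end{itemize}

\section{Theoretical Foundations}

We first define the model and the benchmark, and then state the two structural results behind DICE.

\subsection{Problem Setup}

Fix $m$ tests.
The pass matrix $B\in\{0,1\}^{n\times m}$ has one row per candidate, with a one for each test passed.
Candidates are independent and identically distributed.
We write $X$ for a generic row and $P$ for its law.

\begin{definition}[Bug-Class Model]\label{def:model}
A candidate belongs to the hidden class $a\in\{0,\dots,r\}$ with probability $\lambda_a$, and it is correct exactly when $a=0$. Its row has law
\[
P=\sum_{a=0}^r\lambda_aQ_a,
\]
where $Q_0$ is the point mass at the \emph{key} $z$ and $Q_1,\dots,Q_r$ are arbitrary product laws.
We write $\cP_r(\pi,z)$ for the set of such laws with $\lambda_0\ge\pi$, where $0<\pi<1$.
The \emph{error rate} of class $a$ on test $j$ is $q_{aj}=Q_a(X_j\ne z_j)$.
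\end{definition}

Test $j$ is right when $z_j=1$ and wrong when $z_j=0$.
For $r=1$ this is the conditionally independent model of \citet{aces}, with random labels and with the pass rates of correct code restricted to $\{0,1\}$.
Every law of incorrect rows is a finite mixture of product laws, so $r$ measures the complexity of the correlation.

Agreement among correct programs, also assumed by \citet{b4}, cannot simply be dropped.
Suppose one unknown test equals the correctness label and all others are independent Bernoulli$(\pi)$ noise.
Then $B$ has the same law whichever test is informative.
As $m\to\infty$, every set of $k$ rows contains a one in the same fraction of columns, so no rule beats blind selection.

\subsection{The Oracle Benchmark}\label{sec:oracle}

$\passk$ is the probability that one of $k$ selected candidates is correct.
An incorrect program can have row $z$, because the tests may miss its bug.
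Given $B$, a candidate with row $z$ is correct with probability
\[
\tau=\lambda_0/P(z),
\]
and every other candidate is incorrect.
An oracle that knows all model parameters, but not the labels, therefore has Pass@1 at most $\tau$, and approaches $\tau$ as $n$ grows.
If a list of $k$ rows of $B$ contains $z$ with probability at least $1-\eta$, selecting one candidate per listed row gives
\begin{equation}\label{eq:oracle}
\passk\ge(1-\eta)\tau.
\end{equation}
Conversely, $\passk$ is at most the probability that $z$ is among the selected rows.

\subsection{Cancelling Bug Classes: The Leave-$r$-Out Identity}

For the rest of this section, laws are defined on $\{0,1\}^d\times\mathcal Y$ for a finite set $\mathcal Y$.
Only the $d$ binary coordinates are called tests.
The last coordinate is needed only in Section~\ref{sec:dicep}.
Definition~\ref{def:model} applies with product laws on all $d+1$ coordinates.

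\begin{lemma}[Leave-$r$-Out Identity]\label{lem:lro}
Let $r\ge2$ and $\theta\in(0,1)$, and fix a representation of $P\in\cP_r(\pi,z)$.
To each $S\subseteq[d]$, with $T=[d]\setminus S$, one can assign a function $\varphi$ of at most $r$ tests in $S$, a set $U\subseteq T$, and numbers $\kappa_1,\dots,\kappa_r\in[0,1]$ such that
\begin{equation}\label{eq:lro}
\E_P[\varphi g]=\lambda_0\,g(z)+\sum_{a=1}^r\kappa_a\lambda_a\,\E_{Q_a}[g]
\end{equation}
for every function $g$ of the coordinates outside $S$. Moreover:
\begin{enumerate}
\item[(i)] If $\kappa_a>0$, then $q_{aj}\le\theta$ for all $j\in T\setminus U$.
\item[(ii)] $|\varphi|\le\theta^{-r}$, and $\E_P[\varphi^2g]\le4\theta^{2-2r}\,\E_P[g]$ for every such $g\ge0$.
\item[(iii)] If each test joins $S$ independently with probability $\rho\in(0,1)$, then $\E|U|\le r(1-\rho)/\rho$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:lro} for the proof.
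Each bug class is either cancelled exactly or rarely errs on any test in $T\setminus U$.
Part (iii) keeps the exceptional set $U$ small, however many tests there are.

\subsection{Separation of Rival Keys}

Let $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ be the Hellinger distance. Set $K_1=2$ and, for $r\ge2$,
\[
K_r=\Big\lfloor2^{(\sqrt r+\sqrt{b_r})^2}\Big\rfloor=2^{\,r+O(\sqrt{r\log r})},
\qquad b_r=2\log_2(r+1)+5.
\]

\begin{theorem}[Separation]\label{thm:sep}
Let $P_i\in\cP_r(\pi,z_i)$ for $i=1,\dots,L$, where any two of the keys differ on some test. Put $\theta=\pi/(2r+3)$.
\begin{enumerate}
\item[(a)] If $r\ge1$ and $L>K_r$, then two of the laws are at distance at least $\theta^r/8$.
\item[(b)] Let $r\ge2$ and $\gamma,\varepsilon\in(0,1)$. If $L>2^{27r^2/\gamma}$ and $P_i(z_i)\le\pi/\varepsilon$ for all $i$, then two of the laws are at distance at least $\theta^r/(8\sqrt M)$, where $M=(r+1)(4\pi/\varepsilon)^{1-\gamma}$.
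\end{enumerate}
\end{theorem}

Appendix~\ref{app:sep} contains the proof.
Two different keys can produce exactly the same law.
The theorem says that a large group of keys cannot produce even approximately the same law.

\section{DICE: Disputed-Test Candidate Elimination}

Theorem~\ref{thm:sep} suggests comparing rival patterns in groups and discarding the one that fits worst.
A group $G$ of $k+1$ distinct rows can be distinguished by a set $J(G)$ of at most $k$ tests \citep{bondy}.
To construct it, repeatedly add the first test that separates two members not yet separated.

\subsection{DICE-K: Recovering the Key}\label{sec:dicek}

Given a list size $k$, a failure probability $\eta$ and a resolution $h$, DICE-K proceeds as follows.
\begin{enumerate}
\item Let $\mathcal Z$ be the set of distinct rows among the first $n_0=\lceil\pi^{-1}\ln(2/\eta)\rceil$ candidates.
\item While $|\mathcal Z|>k$:
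\begin{enumerate}
\item Take any $G\subseteq\mathcal Z$ of size $k+1$, and put $J=J(G)$.
\item Let $\widehat P_G$ be the empirical law of $X_J$ over the other $n-n_0$ candidates.
\item For each $u\in G$, compute the \emph{misfit} $D(u)=\min_{P'}H(\widehat P_G,P')$, where $P'$ ranges over a finite $h/8$-net contained in $\cP_r(\pi,u_J)$.
\item Delete from $\mathcal Z$ a member of $G$ with the largest misfit.
\end{enumerate}
\item Return $\mathcal Z$.
\end{enumerate}

\begin{theorem}[Key Recovery]\label{thm:key}
For each $r\ge1$ there is a constant $C_r$ such that the following holds for all $m$ and all $\pi,\eta\in(0,1)$.
If $P\in\cP_r(\pi,z)$ and
\[
n\ge C_r\,\pi^{-2r}\ln\frac{2}{\pi\eta},
\]
then DICE-K with $k=K_r$ and $h=(\pi/(2r+3))^r/8$ returns a list containing $z$ with probability at least $1-\eta$.
For fixed $r$, its running time is polynomial in $m$ and $n$.

The same conclusion holds if we assume only that $P(z)\ge\pi$ and that the marginal of $P$ on each set $J$ of at most $K_r$ tests lies in $\cP_r(\pi,z_J)$.
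\end{theorem}

We prove this in Appendix~\ref{app:alg}.
By \eqref{eq:oracle}, Pass@$K_r$ is then at least $(1-\eta)\tau$.
The last sentence of the theorem allows different sets of tests to be explained by different bug classes.
For $r=1$ it has a simple interpretation.

\begin{corollary}[Two Guesses under Positive Correlation]\label{cor:two}
Suppose candidates are correct with probability at least $\pi$, and correct candidates have row $z$.
Suppose that, among incorrect candidates, the errors $\one[X_j\ne z_j]$ have nonnegative pairwise covariances.
Then $n\ge C_1\pi^{-2}\ln(2/(\pi\eta))$ candidates give $\text{Pass@}2\ge(1-\eta)\tau$.
\end{corollary}

\begin{proof}
Fix two tests, and let $w_{st}$ be the probability that a candidate is incorrect and has error pattern $(s,t)$ on them.
The hypothesis says $w_{00}w_{11}\ge w_{01}w_{10}$.
Move mass from $w_{00}$ to the point mass at the key until equality holds.
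The remaining table is nonnegative and has rank at most one, so it is a multiple of a product law.
Thus all marginals on at most two tests satisfy the last hypothesis of Theorem~\ref{thm:key} with $r=1$.
\end{proof}

\subsection{DICE-P: Matching the Oracle with a Smaller Pool}\label{sec:dicep}

Selection can be cheaper than key recovery.
If $P(z)$ is much larger than $\lambda_0$, the oracle usually fails too, so we may restrict attention to models with $P(z)\le\pi/\varepsilon$.

DICE-P makes two changes to DICE-K.
First, it replaces $x_J$ by the view $V_G(x)=(x_J,y_G(x))$.
Here $y_G(x)=x_{J^c}$ if $x_{J^c}=u_{J^c}$ for some $u\in G$, and $y_G(x)=*$ otherwise.
Second, it computes the misfit of $u$ over an $h/8$-net contained in
\[
\big\{P'\in\cP_r(\pi,V_G(u)):\ P'(V_G(u))\le\pi/\varepsilon\big\}.
\]

\begin{theorem}[Oracle Matching]\label{thm:pass}
Let $r\ge2$, let $\gamma,\varepsilon\in(0,1)$, and put $k=\lfloor2^{54r^2/\gamma}\rfloor$.
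There is a constant $C=C(r,\gamma,\varepsilon)$ such that, in every bug-class model with $\lambda_0=\pi$, DICE-P attains $\passk\ge\tau-\varepsilon$ whenever
\[
n\ge C\,\pi^{-(2r-1+\gamma)}.
\]
\end{theorem}

Appendix~\ref{app:alg} gives the choice of $h$ and $\eta$ and the proof.

\subsection{When One Guess Suffices}

Long lists and large exponents can occur only if some bug class is nearly deterministic on all but a few tests.

\begin{proposition}[Noisy Bug Classes]\label{prop:one}
Let $P\in\cP_r(\pi,z)$ and $\zeta\in(0,1/2]$.
Suppose each of $Q_1,\dots,Q_r$ has pass rate in $[\zeta,1-\zeta]$ on at least $2r+1$ tests.
Then a rule that knows $r,\pi,\zeta$ attains $\text{Pass@}1\ge(1-\eta)\tau$ from $O_r(\pi^{-2}\zeta^{-4r}\ln(2m/\eta))$ candidates.
\end{proposition}

The proof appears in Appendix~\ref{app:one}. We make no running-time claim for this rule.

\section{Lower Bounds}

The following bounds apply to all rules, including randomized rules with unlimited computation.

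\begin{theorem}[Limits of the Pass Matrix]\label{thm:lower}
Fix $r,k\ge1$ and $\varepsilon\in(0,1)$. There is a constant $c>0$ such that the following hold for every rule that returns $k$ patterns or $k$ candidates.
\begin{enumerate}
\item[(a)] For every $n$, there is an $r$-class model with $\lambda_0=2^{-r}$ and $\tau=1$ in which the rule lists the key with probability at most $k2^{-r}$.
\item[(b)] If $\pi\le c$ and $n\le c\,\pi^{-2r}$, there is an $r$-class model with $\lambda_0=\pi$ in which the rule lists the key with probability at most $\varepsilon$.
\item[(c)] If $\pi\le c$ and $n\le c\,\pi^{-\max(2,2r-1)}$, there is an $r$-class model with $\lambda_0=\pi$ and $\tau\ge1-\varepsilon$ in which $\passk\le\varepsilon$.
\end{enumerate}
In (b) and (c), the model can be chosen to have exactly one wrong test.
\end{theorem}

The constructions are given in Appendix~\ref{app:lower}.

\begin{corollary}[Scaling Law for Selection]\label{cor:law}
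Fix $r\ge1$ and $\gamma,\varepsilon\in(0,1)$.
Let $n^*(\pi)$ be the least pool size at which some rule attains $\passk\ge\tau-\varepsilon$ in every $r$-class model with $\lambda_0=\pi$.
For each fixed $k$ that is large enough in terms of $r$ and $\gamma$, there are $c,C>0$ such that, for all small $\pi$,
\[
c\,\pi^{-\max(2,2r-1)}\ \le\ n^*(\pi)\ \le\ C\,\pi^{-\max(2,2r-1)-\gamma}.
\]
For $r=1$, every $k\ge2$ is large enough.
\end{corollary}

\begin{proof}
For the upper bound use Theorem~\ref{thm:key} when $r=1$ and Theorem~\ref{thm:pass} otherwise.
For the lower bound use Theorem~\ref{thm:lower}(c) with $(1-\varepsilon)/3$ in place of $\varepsilon$.
\end{proof}

\textbf{Average test quality does not remove the list.}
Let $r\ge2$, and give total weight $1/2$ to the models of part (a) with $r-1$ classes.
Append many right tests that all these candidates pass.
Give the other half of the weight to a class that is uniform on the original tests and fails the new ones.
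On each new test, the pass rate of correct code exceeds that of incorrect code by at least $1/2$.
With enough new tests, the average-quality condition of \citet{aces} therefore holds.
The law of $B$ still does not depend on the key, so every rule has $\passk\le k2^{1-r}$ in one of these models, although $\tau=1$.

\section{Related Work}

\textbf{Selecting code by execution.}
AlphaCode \citep{alphacode}, MBR-exec \citep{mbr} and CodeT \citep{codet} select by agreement among candidates or between candidates and tests.
\citet{menet} compare the signal-to-noise ratios of such estimators.
$\mathcal B^4$ \citep{b4} derives a Bayesian selector under the assumptions that correct rows agree and that incorrect programs have independent outcomes governed by two pass rates.
Our starting point is ACES \citep{aces}, whose use of a held-out test motivates Lemma~\ref{lem:lro}.
ACES allows correct programs to disagree, which we do not.
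In exchange, we allow correlated tests, drop the average-quality condition, and obtain finite-sample bounds with optimal exponents.

\textbf{Aggregation without labels.}
The model of \citet{ds} has a well-developed finite-sample theory when annotators are conditionally independent and better than chance in a suitable average sense \citep{zhang,bonald}.
\citet{jaffe}, FUSE \citep{fuse} and CARE \citep{care} address dependence among classifiers, verifiers or judges by estimating or adjusting for a latent structure.
Our guarantees also cover instances in which that structure is not identifiable.

\textbf{Mixtures of product laws.}
Such mixtures can be learned as distributions without separation \citep{fos,chenmoitra}, but an accurate estimate of the distribution need not reveal the key.
Parameter identification rests on rank conditions \citep{kruskal,allman}, which \citet{lovitz} weaken for exact tensor decompositions.
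The closest quantitative result we know is that of \citet{gordon}.
They identify a mixture with near-optimal sample complexity when enough coordinates separate every pair of components.
Theorem~\ref{thm:sep} needs no separation, and it bounds the number of possible point-mass components independently of their weight and of the dimension.

\textbf{Borrowed tools.}
Cancelling components by a product of linear factors is the idea of Prony's method, and \citet{gordon} use a multilinear form of it.
Our bound on $|U|$ follows the coin-revealing argument of \citet{kkt}.
We also use Shearer's entropy inequality \citep{shearer}, minimum Hellinger distance fitting \citep{beran}, and moment matching for lower bounds \citep{heinrich,wuyang}.

\section{Conclusion}

When correct programs agree and incorrect ones form $r$ classes, the pass matrix narrows the key to a bounded list without any assumption on test quality.
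The optimal list size is $2^{r+o(r)}$, and the worst-case pool size is $\pi^{-2r}$ up to a logarithm.
For matching the oracle's selection accuracy with a large constant $k$, the exponent approaches $\max(2,2r-1)$.
In the worst case, recognizing a correct program thus takes polynomially more samples than generating one.

These results concern exponents, and we report no experiments.
Our constants are large for $r\ge2$; for example, $K_2\approx3\cdot10^5$.
The exact list size for $r\ge2$, the logarithm in Theorem~\ref{thm:key}, and the tradeoff when $k$ grows with $1/\pi$ remain open.

\appendix

\section{Proofs of the Structural Results and Lower Bounds}

\subsection{Proof Preliminaries}

The distance $H$ is a metric and does not increase under taking marginals.
It satisfies $H^2\le\|P-P'\|_1$ and $H^2\le\mathrm{KL}(P\|P')$.
For $n$ independent samples,
\begin{equation}\label{eq:tv}
\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\le\sqrt n\,H(P,P').
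\end{equation}
Suppose $H(P,P')\le h$.
The triangle inequality gives $\sqrt{P'(E)}\le\sqrt{P(E)}+h$ for every event $E$.
Writing $P-P'=(\sqrt P-\sqrt{P'})^2+2\sqrt{P'}(\sqrt P-\sqrt{P'})$ and applying Cauchy--Schwarz gives, for every function $\psi$,
\begin{equation}\label{eq:transfer}
|\E_P\psi-\E_{P'}\psi|\le2h\sqrt{\E_{P'}\psi^2}+h^2\|\psi\|_\infty.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:lro} (Leave-$r$-Out Identity)}\label{app:lro}

\paragraph{Step I: Matching classes to tests.}
List the pairs $(a,j)$ with $q_{aj}>\theta$ in nonincreasing order of $q_{aj}$, breaking ties independently of $S$.
Scan this list, skipping $(a,j)$ if class $a$ is already matched or test $j$ has already been inspected.
Otherwise, \emph{inspect} $j$: if $j\in S$, match $a$ to $j$, and if $j\notin S$, put $j$ in $U$.
Define
\[
\varphi(x)=\prod_{(a,j)\text{ matched}}\Big(1-\frac{\one[x_j\ne z_j]}{q_{aj}}\Big).
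\]
The factors involve distinct tests, and there are at most $r$ of them.

\paragraph{Step II: The identity and part (i).}
Put
\[
\kappa_b=\E_{Q_b}\varphi=\prod_{(a,j)\text{ matched}}(1-q_{bj}/q_{aj}).
\]
Since $\varphi(z)=1$ and each $Q_b$ is a product law, \eqref{eq:lro} follows.
If $b$ is matched, then $\kappa_b=0$.

Suppose $b$ is never matched.
For a matched pair $(a,j)$ we have $q_{bj}\le q_{aj}$, since otherwise $(b,j)$ would precede $(a,j)$ and $j$ would have been inspected earlier.
Hence $\kappa_b\in[0,1]$.
If $j\in T$ and $q_{bj}>\theta$, then $j$ is inspected no later than the pair $(b,j)$ is scanned, so $j\in U$.
This proves (i).

\paragraph{Step III: Part (ii).}
Each factor has absolute value at most $1/\theta$, so $|\varphi|\le\theta^{-r}$.
By independence within each class, it remains to show that $\E_{Q_b}\varphi^2\le4\theta^{2-2r}$ for $b=0,\dots,r$.
This is immediate if there are at most $r-1$ factors.

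Suppose there are $r\ge2$ factors, and let $q_*>\theta$ be the rate of the first matched pair.
The first listed pair whose test lies in $S$ is always matched.
Therefore $q_{bj}\le q_*$ for all $b$ and all $j\in S$.
Under $Q_b$, the factor for $(a,j)$ has second moment at most $1+q_*/q_{aj}^2$.
This is at most $2/q_*$ for the first factor and at most $2q_*/\theta^2$ for the second.
Bounding each remaining second moment by $\theta^{-2}$ gives the product $4\theta^{2-2r}$.

\paragraph{Step IV: Part (iii).}
Reveal whether a test belongs to $S$ only when it is inspected.
Given the past, each inspection produces a match with probability $\rho$ and otherwise adds an element to $U$.
If $N$ is the number of inspections, then $\rho\,\E N\le r$ and $\E|U|=(1-\rho)\E N$. \qed

\subsection{Proof of Theorem~\ref{thm:sep} (Separation)}\label{app:sep}

\paragraph{Step I: One bug class.}
Let $r=1$ and take three of the keys.
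Two tests distinguish them.
After passing to this marginal, flipping bits and renumbering, the keys are $00$, $10$ and $01$.
For a vector $v$ indexed by $\{0,1\}^2$, put $F(v)=v_{10}v_{01}-v_{00}v_{11}$.

Let $v=\sqrt{P_1}$, where $P_1$ has key $00$.
Removing its point mass leaves a table of rank at most one, so $F(v)\le0$.
By symmetry assume $v_{10}\le v_{01}$.
Let $w=\sqrt{P_2}$, where $P_2$ has key $10$, and suppose $h:=\|v-w\|_2<\pi/4$.
Since $w_{10}\ge\sqrt\pi>4h$, we have $w_{01}\ge w_{10}-2h\ge w_{10}/2$.
Removing the point mass of $P_2$ gives $w_{00}^2w_{11}^2\le(w_{10}^2-\pi)w_{01}^2$. Hence
\[
F(w)\ge w_{01}\Big(w_{10}-\sqrt{w_{10}^2-\pi}\Big)\ge\frac{\pi w_{01}}{2w_{10}}\ge\frac\pi4.
\]
The quadratic form $F$ has operator norm $1/2$, so $F(w)-F(v)\le\frac12\|w-v\|_2\|w+v\|_2\le h$.
This is a contradiction.
Two of the laws are therefore at distance at least $\pi/4\ge\theta/8$.

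\paragraph{Step II: A rank obstruction.}
From now on let $r\ge2$.
Take $M=1$ in part (a), and take $M$ as stated in part (b).
In both cases $M\ge\pi$.
Put $h=\theta^r/(8\sqrt M)$ and $P=P_1$.
We assume that $H(P,P_i)\le h$ for all $i$ and derive an upper bound on $L$.

Fix $S\subseteq[d]$ and put $T=[d]\setminus S$.
Let $\varphi_i$ and $U_i$ be given by Lemma~\ref{lem:lro} for $P_i$.
Let $g_i(x)$ indicate that $x$ agrees with $z_i$ on all coordinates outside $S$.
Call $i$ \emph{admissible} if $\E_Pg_i\le M$.
For $i\ne i'$, write $i\to i'$ if $z_i$ and $z_{i'}$ agree on $T\setminus U_i$.

We claim that every set of $r+2$ admissible indices contains an arc $i\to i'$.
Suppose some such set contains none.
For distinct $i,i'$ in this set, \eqref{eq:lro} and part (i) of the lemma give
\[
\E_{P_i}[\varphi_ig_i]\ge\pi,\qquad 0\le\E_{P_i}[\varphi_ig_{i'}]\le\theta.
\]
The second bound holds because $g_{i'}=1$ forces a disagreement with $z_i$ on a fixed test in $T\setminus U_i$.
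For all $i,i'$ in the set, \eqref{eq:transfer} and part (ii) give
\begin{align*}
\big|\E_P[\varphi_ig_{i'}]-\E_{P_i}[\varphi_ig_{i'}]\big|
&\le4h\theta^{1-r}(\sqrt M+h)+h^2\theta^{-r}\\
&\le\frac\theta2+\frac{5\theta^r}{64M}<\theta,
\end{align*}
where the last inequality uses $M\ge\theta$ and $r\ge2$.

Consider the square matrix of order $r+2$ with entries $A_{ii'}=\E_P[\varphi_ig_{i'}]$.
Its diagonal entries exceed $\pi-\theta=2(r+1)\theta$, and its other entries have absolute value below $2\theta$.
It is strictly diagonally dominant and hence invertible.
On the other hand, the representation of $P$ gives
\[
A_{ii'}=\sum_{b=0}^r\lambda_b\,\E_{Q_b}[\varphi_i]\,\E_{Q_b}[g_{i'}],
\]
so its rank is at most $r+1$. This proves the claim.

\paragraph{Step III: Counting keys.}
Keep $S$ fixed and fix an integer $t\ge0$.
Among admissible indices with $|U_i|=t$, choose one for each distinct restriction $(z_i)_T$, and let $N_t$ be their number.
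On these indices every out-degree is at most $2^t-1$.
The underlying undirected graph has average degree at most $2^{t+1}-2$.
By Tur\'an's theorem, it has an independent set of size at least $N_t/2^{t+1}$.
Step II now gives
\[
N_t\le(r+1)2^{t+1}.
\]

Let $I$ be uniform on $[L]$, let $Z$ be the binary part of $z_I$, and let $\Ent$ denote entropy in bits.
Put $v_S=\E_I|U_I|$, and let $\omega_S$ be the fraction of inadmissible indices.
Describe $Z_T$ by giving the admissibility of $I$, then $|U_I|$, and then the pattern itself.
A nonnegative integer variable with mean $v$ has entropy at most $\log_2(v+1)+\log_2e$.
Consequently,
\[
\Ent(Z_T)\le v_S+\log_2(v_S+1)+\log_2(r+1)+4+\omega_S\log_2L.
\]

Now put each test in $S$ independently with probability $\rho$.
The chain rule gives
\[
\Ent(Z_T)\ge\sum_{j\in T}\Ent(Z_j\mid Z_1,\dots,Z_{j-1}),
\]
whose right side has expectation $(1-\rho)\log_2L$.
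Write $v=r(1-\rho)/\rho$ and $\omega=\E\omega_S$.
Part (iii) of the lemma and concavity yield
\begin{equation}\label{eq:count}
(1-\rho-\omega)\log_2L\le v+\log_2(v+1)+\log_2(r+1)+4.
\end{equation}

\paragraph{Step IV: Part (a).}
Here $M=1$, so $\omega=0$.
Choose $\rho$ with $(1-\rho)/\rho=\sqrt{b_r/r}$.
Since $b_r\le2r+5$, we have $v=\sqrt{rb_r}\le2r+1$.
The right side of \eqref{eq:count} is then at most $v+b_r$, and
\[
\log_2L\le\big(1+\sqrt{r/b_r}\big)\big(\sqrt{rb_r}+b_r\big)=(\sqrt r+\sqrt{b_r})^2.
\]
Thus $L\le K_r$.

\paragraph{Step V: Part (b).}
Choose $\rho=\gamma/(4(r+1))$.
Since $h\le\sqrt\pi$, we have $P(z_i)\le(\sqrt{\pi/\varepsilon}+h)^2\le4\pi/\varepsilon$.
Fix $i$ and a class $b\in\{0,\dots,r\}$ of $P$, and put $w=\lambda_bQ_b(z_i)\le4\pi/\varepsilon$.

If $w>0$, put $\ell_j=-\ln Q_b(X_j=(z_i)_j)\ge0$. Then
\[
\sum_{j=1}^d\ell_j\le\ln(1/w),\qquad
\lambda_b\,\E_{Q_b}g_i=w\exp\Big(\sum_{j\in S}\ell_j\Big).
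\]
By Markov's inequality, $\lambda_b\E_{Q_b}g_i\le w^{1-\gamma}$ except with probability at most $\rho/\gamma$.
If $w=0$, then either $\lambda_b=0$ or some coordinate of $z_i$ has probability zero under $Q_b$.
In that case $\lambda_b\E_{Q_b}g_i=0$ except with probability at most $\rho$.

A union bound over the $r+1$ classes shows that $i$ is admissible with probability at least $3/4$.
Thus $1-\rho-\omega\ge1/2$.
Since $1\le v\le4r(r+1)/\gamma$ and $r\ge2$, inequality \eqref{eq:count} gives
\[
\log_2L\le2(2v+r+4)\le27r^2/\gamma.
\]
This proves part (b). \qed

\subsection{Proof of Proposition~\ref{prop:one} (Noisy Bug Classes)}\label{app:one}

Let $P$ and $P'$ satisfy the hypotheses with keys $z\ne z'$, and choose $j_0$ with $z_{j_0}\ne z'_{j_0}$.
The two models have $2r$ bug classes in total.
Assign to them greedily distinct tests $j_1,\dots,j_{2r}$, all different from $j_0$, such that class $a$ has pass rate $\beta_a\in[\zeta,1-\zeta]$ on $j_a$.
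The function
\[
\psi(x)=\one[x_{j_0}=z_{j_0}]\prod_{a=1}^{2r}(x_{j_a}-\beta_a)
\]
has mean zero in each bug class, vanishes at $z'$, and satisfies $|\psi|\le1$.
Hence $\E_{P'}\psi=0$, while $|\E_P\psi|\ge\Delta:=\pi\zeta^{2r}$.
The two laws therefore have marginals on $2r+1$ tests at $\ell_1$ distance at least $\Delta$.

Output the key of any model that satisfies the hypotheses and whose marginals on $2r+1$ tests are all within $\ell_1$ distance $\Delta/3$ of the empirical ones.
If the true model qualifies, the output is $z$.
Hoeffding's inequality and a union bound over sets of tests and events show that the true model fails to qualify with probability at most
\[
m^{2r+1}\,2^{2^{2r+1}}\,e^{-n\Delta^2/18}.
\]
The row $z$ is absent from $B$ with probability at most $e^{-n\pi}$.
The stated pool size makes the sum of these at most $\eta$, and \eqref{eq:oracle} applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower} (Limits of the Pass Matrix)}\label{app:lower}

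\paragraph{Step I: The list size.}
Take $m=r$ and any $z\in\{0,1\}^r$.
For $a\ge1$, let class $a$ agree with $z$ on the first $a-1$ tests, disagree on test $a$, and be uniform on the rest.
Give it weight $2^{-a}$, and put $\lambda_0=2^{-r}$.
Then $\tau=1$, and $P$ is uniform for every $z$.
Averaging over the $2^r$ keys proves (a).

\paragraph{Step II: Moment matching.}
Take $m=\lceil2k/\varepsilon\rceil$.
Let $e_i$ be the $i$th unit vector and $|x|$ the number of ones in $x$.
Fix $s\ge0$ distinct positive numbers $t_1,\dots,t_s$, and put $c_a=\prod_{b\ne a}t_b/(t_b-t_a)$.
Lagrange interpolation at zero gives
\begin{equation}\label{eq:lagrange}
\sum_{a=1}^sc_at_a^l=\one[l=0]\qquad(0\le l<s).
\end{equation}
For small $p>0$ and for $\mu\ge0$, define
\begin{align*}
R(x)&=\mu+\sum_{a=1}^s\frac{|c_a|}{t_a}(t_ap)^{|x|},\\
R_i(x)&=R(x)+p\,\one[x=e_i]-p\,x_i\sum_{a=1}^sc_a(t_ap)^{|x|-1}.
\end{align*}
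The terms of $R_i$ with index $a$ sum to
\[
\prod_{j\ne i}(t_ap)^{x_j}\times
\begin{cases}|c_a|/t_a,&x_i=0,\\ p(|c_a|-c_a),&x_i=1,\end{cases}
\]
which is a nonnegative product measure.
The constant $\mu$ is a further product measure, absent when $\mu=0$.
What remains is the mass $p$ at $e_i$.
By \eqref{eq:lagrange}, $R_i(x)=R(x)$ when $|x|\le s$, and $R_i(x)-R(x)=O(p^{s+1})$ for every $x$.

In each case below, the measures $R_i$ have a common total mass $W(p)$ by symmetry, and $W$ is a polynomial with $W(0)>0$.
For every small $\pi$ we can therefore choose $p=\Theta(\pi)$ with $p/W(p)=\pi$.
Then $P_i=R_i/W(p)$ is a bug-class model with key $e_i$ and $\lambda_0=\pi$.
Using $(\sqrt x-\sqrt y)^2\le|x-y|$, and $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$ when $x+y>0$, we obtain
\begin{equation}\label{eq:close}
H^2(P_i,P_1)=O(p^{s+1}),\qquad
H^2(P_i,P_1)=O(p^{2s+2}/\mu)\quad\text{if }\mu>0.
\end{equation}

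\paragraph{Step III: Choosing the parameters.}
For (b), take $s=r-1$, $t_a=a$ and $\mu=1$.
There are $r$ bug classes, and \eqref{eq:close} gives $H^2=O(\pi^{2r})$.

For (c) with $r=1$, take $s=1$, $t_1=1$ and $\mu=0$.
Then $R_i(e_i)=p$, so $\tau=1$, and $H^2=O(\pi^2)$.

For (c) with $r\ge2$, take $s=r-1$, $\mu=\varepsilon p/2$ and $t_a=a$ for $a\ge2$.
As $t_1\to0$, we have $c_1\to1$ and $c_a\to0$ for $a\ge2$.
Fix $t_1\in(0,1)$ so that $\sum_a|c_a|\le1+\varepsilon/2$.
Then $R_i(e_i)=R(e_i)\le(1+\varepsilon)p$, so $\tau\ge1-\varepsilon$.
Here \eqref{eq:close} gives $H^2=O(\pi^{2r-1})$.

\paragraph{Step IV: Changing the measure.}
Under $P_1$, some $e_i$ is listed with probability at most $k/m\le\varepsilon/2$.
For small enough $c$, the bounds on $n$ ensure that $\sqrt n\,H(P_i,P_1)\le\varepsilon/2$.
By \eqref{eq:tv}, the key $e_i$ is listed under $P_i$ with probability at most $\varepsilon$.
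This also bounds $\passk$.
Finally, flipping every bit preserves the model and turns each $e_i$ into a key with exactly one wrong test. \qed

\section{Analysis of the Algorithms}\label{app:alg}

\subsection{The Elimination Step}

For both variants, write $V_G$ for the view, so that $V_G(x)=x_{J(G)}$ in DICE-K.
Write $\mathcal C_G(u)$ for the class of laws fitted for $u\in G$.

\begin{lemma}[Elimination]\label{lem:elim}
Let $P(z)\ge\pi$ and $h\in(0,1]$. Suppose that, for every group $G$ of $k+1$ distinct rows containing $z$:
\begin{enumerate}
\item[(1)] the law $P_G$ of $V_G(X)$ lies in $\mathcal C_G(z)$;
\item[(2)] any choice of one law from each $\mathcal C_G(u)$, $u\in G$, includes two laws at distance at least $h$.
\end{enumerate}
Then the returned list contains $z$ with probability at least $1-\eta$, provided that
\[
n\ge n_0+C'_k\,h^{-2}\ln\frac{2n_0}{h\eta},
\]
where $C'_k$ depends only on $k$.
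\end{lemma}

\begin{proof}
The initial set $\mathcal Z$ contains $z$ except with probability at most $e^{-\pi n_0}\le\eta/2$.
Condition on the first $n_0$ rows, and put $n_1=n-n_0$.
There are at most $n_0^{k+1}$ possible groups.
Their views are now fixed, and each takes at most $A=2^k(k+2)$ values.
The method of types \citep[Theorem~11.2.1]{cover} states that
\[
\Pr\big(\mathrm{KL}(\widehat P_G\|P_G)>t\big)\le(n_1+1)^Ae^{-n_1t}.
\]
Take $t=h^2/64$ and apply a union bound.
For suitable $C'_k$, with probability at least $1-\eta/2$ every group satisfies $H(\widehat P_G,P_G)\le h/8$.

On this event, consider any group containing $z$.
Hypothesis (1) and the choice of net give $D(z)\le h/4$.
By (2), two of the fitted laws are at distance at least $h$, so one of them is at distance at least $h/2$ from $\widehat P_G$.
Some member of $G$ therefore has a larger misfit than $z$, and $z$ is never deleted.
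\end{proof}

\subsection{Proof of Theorem~\ref{thm:key} (Key Recovery)}

Hypothesis (1) of Lemma~\ref{lem:elim} concerns only marginals on at most $K_r$ tests, so it holds under either assumption of the theorem.
Hypothesis (2) is Theorem~\ref{thm:sep}(a), since the members of $G$ are distinct on $J(G)$.
Substituting $h=(\pi/(2r+3))^r/8$ gives the stated pool size.

To construct the nets, round $\lambda_1,\dots,\lambda_r$ and the at most $rk$ pass rates down to multiples of $h^2/(128(r+k))$.
Add the removed class weight to $\lambda_0$.
The result stays in $\cP_r(\pi,u_J)$ and moves by at most $h^2/64$ in $\ell_1$, hence by at most $h/8$ in $H$.
For fixed $r$, each net has size polynomial in $1/\pi$, and $1/\pi\le n$.
There are at most $n_0$ deletions.
The gap between $h/4$ and $h/2$ in Lemma~\ref{lem:elim} allows the misfits to be computed to accuracy $h/10$.
The total running time is therefore polynomial in $m$ and $n$. \qed

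\subsection{Proof of Theorem~\ref{thm:pass} (Oracle Matching)}

Set $\eta=\varepsilon$, and let $h$ be the distance in Theorem~\ref{thm:sep}(b) with $\gamma/2$ in place of $\gamma$.
Thus $h^{-2}=O_{r,\varepsilon}(\pi^{-(2r-1+\gamma/2)})$.
If $\tau<\varepsilon$ there is nothing to prove, so assume $P(z)\le\pi/\varepsilon$.

The last coordinate of $V_G$ depends only on tests outside $J(G)$.
Hence $V_G$ maps product laws to product laws.
For $z\in G$, we have $V_G(x)=V_G(z)$ exactly when $x=z$, so $P_G(V_G(z))\le\pi/\varepsilon$.
This verifies hypothesis (1) of Lemma~\ref{lem:elim}.
Hypothesis (2) is Theorem~\ref{thm:sep}(b), since $k+1>2^{54r^2/\gamma}$.
The remaining factor $\pi^{-\gamma/2}$ in the pool size absorbs the logarithm in the lemma.
Finally, \eqref{eq:oracle} gives $\passk\ge(1-\varepsilon)\tau\ge\tau-\varepsilon$. \qed

\end{document}
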